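# Sharp Edges Limit the Approximation of Decision Regions by Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the volume misclassified when a piecewise smooth decision region in $[-1,1]^n$, $n\ge3$, is approximated by the positive domain of a polynomial of degree $d$. For a fixed number of faces satisfying uniform smoothness bounds, from algebraic to Gevrey, we determine the worst-case error up to a constant in the exponent. One analytic face gives $\exp(-\Theta(d))$. Adding a flat face gives $\exp(-\Theta(d^{2/3}))$, and adding a second analytic face gives $\exp(-\Theta(d^{1/2}))$. The last two exponents are attained, along a sequence of degrees, by single regions with entire faces (the second for $n\ge4$). For wedge-shaped regions we prove that a small error forces most of the edge to lie near an algebraic hypersurface of low degree. In a random model of analytic wedges, the error is therefore almost surely at least $\exp(-Cd^{n/(2n-2)})$ for all large $d$.

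**Keywords:** Rate of approximation; Decision region; Lower bounds; Polynomials; Amoebas.

## 1 Introduction

A polynomial classifier labels each point by the sign of a polynomial $f$. Its decision region is the positive domain $\{f\ge0\}$. Blackmore, Williamson and Mareels [2] proved that a region bounded by finitely many smooth hypersurfaces can be approximated in this way with misclassified volume $O(d^{-r})$, for every $r<1$. They admit several hypersurfaces so that the region may have sharp edges. They ask for a series of tighter conditions giving successively better rates, and they point to the need for lower bounds.

If the boundary is a single face $\{h=0\}$, one can approximate the function $h$, and an analytic face is then approximated at a geometric rate. One might hope for the same rate when several analytic faces meet. We show that this fails, and determine by how much.

Related work on algebraic approximation of sets treats convex bodies [5], star-shaped sets [7], and the isotopy type of a smooth hypersurface [6]. The closest earlier results come from complexity theory. Beigel, Reingold and Spielman [1] represented intersections of polynomial decision regions using Newman's rational approximation to the sign function [10]. For analytic faces, their construction gives error $\exp(-c\sqrt d)$. Sherstov [13] proved that the rational method is optimal, up to a constant factor in the degree, for a fixed conjunction of two functions on a finite product set. There every point must be classified correctly. Here a small volume may be misclassified, and the faces themselves may be replaced by simpler ones. We know of no earlier lower bound that excludes a geometric rate for piecewise analytic regions.

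Say that a face has order $\sigma$ if degree $O(L^\sigma)$ suffices to approximate its defining function within $e^{-L}$. Let $\sigma_1\ge\sigma_2$ be the two largest orders among the faces. Our main result is Theorem 4.5. It says that for $n\ge3$ the worst-case error, over a class with uniform bounds, is $\exp(-\Theta(d^{1/\beta}))$, where

$$\beta=\max\Big\{\sigma_1,\ 1+\frac{\sigma_1+\sigma_2}{2}\Big\}.\tag{1.1}$$

Algebraic faces have order 0 and analytic faces have order 1, so this includes the following cases.

| Faces | Worst-case error |
|---|---|
| two or more, all algebraic | $\exp(-\Theta(d))$ |
| one analytic, at least one algebraic | $\exp(-\Theta(d^{2/3}))$ |
| two or more analytic | $\exp(-\Theta(d^{1/2}))$ |

The upper bound is the construction of [1], with different accuracies for different faces. The lower bound rests on the fact that a plane can cut a slightly corrugated edge in many corners. We count their cost by combining the symmetrization of Minsky and Papert [9] with the bound of Passare and Rullgård [12] on the area of an amoeba.

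Section 2 gives the definitions, Section 3 the upper bound, and Section 4 the lower bound. Section 5 treats individual regions. It contains an inverse theorem, and shows that the loss of the geometric rate is typical. Section 6 lists the cases left open.

## 2 Measuring Error and Smoothness

### 2.1 The Approximation Problem

Let $X=[-1,1]^n$, and let $\mathcal P^n_d$ be the space of real polynomials of total degree at most $d$. A polynomial $f$ *misclassifies* the points of $D\triangle\{x\in X:f(x)\ge0\}$. For measurable $D\subset X$, put

$$E_d(D):=\inf_{f\in\mathcal P_d^n}\operatorname{vol}\big(D\triangle\{x\in X:f(x)\ge0\}\big).$$

As in [2], we seek the size of $\sup_{D\in\mathcal D}E_d(D)$ for a class $\mathcal D$ of regions. The letters $c,C$ denote positive constants, independent of $d$, which may change between occurrences. We write $T_p$ for the Chebyshev polynomial of degree $p$.

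### 2.2 Classes of Decision Regions

**Definition 2.1** *Let $\sigma\ge0$ and $K\ge2^n$. A continuous function $h:X\to\mathbb R$ has* type $(\sigma,K)$ *if*

1. *$|h|\le K$, and $\operatorname{vol}\{|h|\le\tau\}\le K\tau^{1/K}$ for $0<\tau\le1$;*
2. *for every $L\ge1$ there is a polynomial $g$ of degree at most $KL^\sigma$ with $|h-g|\le Ke^{-L}$ on $X$.*

*For $\sigma_1\ge\dots\ge\sigma_m\ge0$, the class $\mathcal D(\sigma_1,\dots,\sigma_m;K)$ consists of all Boolean combinations of sets $\{h_1\ge0\},\dots,\{h_m\ge0\}$, where $h_i$ has type $(\sigma_i,K)$.*

The first condition keeps a face from being thick. For suitable $K$, a nonzero polynomial has type $(0,K)$, and a nonzero function analytic near $X$ has type $(1,K)$. A function of Gevrey order $\sigma>1$ near $X$, with 0 as a regular value, has type $(\sigma,K)$.

## 3 Construction of a Rational Discriminant

**Lemma 3.1** *Let $p\ge q\ge1$, $L\ge1$ and $\phi:\{\pm1\}^m\to\{\pm1\}$. Let $g_1\in\mathcal P_p^n$ and $g_2,\dots,g_m\in\mathcal P^n_q$. There is a polynomial $f$ of degree at most $C(m)(p+L\sqrt{pq})$ such that*

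$$\operatorname{sgn}f=\phi(\operatorname{sgn}g_1,\dots,\operatorname{sgn}g_m)$$

*wherever $e^{-L}\le|g_i|\le1$ for all $i$.*

**Proof** Put $\Delta=\min\{L,\sqrt{p/q}\}\ge1$ and

$$\psi(t)=\sum_{j=0}^{\lceil L/\Delta\rceil}\frac{te^{-j\Delta}}{t^2+e^{-2j\Delta}}.$$

This rational function has degree at most $6L/\Delta$. Its $j$-th term equals $\operatorname{sgn}t/(2\cosh(\log|t|+j\Delta))$. So for $e^{-L}\le|t|\le1$ it has the sign of $t$, and $e^{-\Delta}/2\le|\psi(t)|\le4$.

Next let $N(t)=\prod_{j=0}^{\lceil2L\rceil}(t+2^{-j})$. If $e^{-L}\le t\le1$, then $|t-2^{-j}|/(t+2^{-j})$ is at most 1 for every $j$, and at most $1/3$ for some $j$. Hence $|N(-t)|\le N(t)/3$. Put $l=\lceil\Delta\rceil+m+1$ and

$$\chi(t)=\frac{N(t)^{2l}}{N(t)^{2l}+N(-t)^{2l}}.$$

Then $\chi$ has degree at most $8lL$ and takes values in $[0,1]$. For $e^{-L}\le t\le1$ we have $\chi(t)\ge1/2$ and $\chi(-t)\le9^{-l}$.

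For each $\varepsilon=(\varepsilon_2,\dots,\varepsilon_m)\in\{\pm1\}^{m-1}$, the function $\phi(\cdot,\varepsilon)$ is either a constant $\pm1$, or $\pm$ the identity. Let $r_\varepsilon$ be $\pm1$ or $\pm\psi(g_1)$ accordingly, and define

$$R=\sum_\varepsilon r_\varepsilon\prod_{i=2}^m\chi(\varepsilon_ig_i).$$

At the points in question, the term with $\varepsilon_i=\operatorname{sgn}g_i$ has the required sign and modulus at least $2^{-m}e^{-\Delta}$. The other terms total at most $2^{m+1}9^{-l}$, which is smaller. Since $\chi(t)$ and $\chi(-t)$ have the same denominator, $R$ has a positive common denominator, and numerator $f$, of degree at most

$$6pL/\Delta+8(m-1)lLq\le C(m)(p+L\sqrt{pq}).\qquad∎$$

**Corollary 3.2** *If $m\ge2$ and $\beta$ is given by (1.1), then for all large $d$ every $D\in\mathcal D(\sigma_1,\dots,\sigma_m;K)$ satisfies $E_d(D)\le\exp(-cd^{1/\beta})$.*

**Proof** Choose $g_i$ from Definition 2.1, so that $|g_i|\le2K$. Where $|h_i|\ge3Ke^{-L}$, the polynomial $g_i/2K$ has the sign of $h_i$ and modulus in $[e^{-L},1]$. For large $L$ this holds for all $i$ outside a set of volume $mK(3Ke^{-L})^{1/K}$. Lemma 3.1, with $p=\lceil KL^{\sigma_1}\rceil$ and $q=\lceil KL^{\sigma_2}\rceil$, classifies all remaining points correctly using degree $CL^\beta$. ∎

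## 4 Lower Bounds for Polynomial Decision Regions

### 4.1 One Corner

Let $f(u,v)$ be a nonzero polynomial. Its *Newton polygon* is the convex hull of the exponents of its monomials. Its *amoeba* $\mathcal A_f$ is the set of $(s,t)\in\mathbb R^2$ for which $f$ has a complex zero on the torus $|u|=e^{-s}$, $|v|=e^{-t}$. Its *Ronkin function* $R_f(s,t)$ is the mean of $\log|f|$ over that torus. This function is convex, and nonincreasing in each variable.

The following result is from [12]; see also [8, Lemma 1 and Corollary 2].

**Theorem 4.1 (Passare and Rullgård)** *For every Borel set $B\subset\mathcal A_f$, the subgradients of $R_f$ at points of $B$ cover an area of at least $\operatorname{area}(B)/\pi^2$. Moreover, $\operatorname{area}(\mathcal A_f)$ is at most $\pi^2$ times the area of the Newton polygon.*

Let $Q=\{u\ge0,\ v\ge0\}$. The next lemma is a known sign property of the complement of an amoeba (see for instance [4]), in the form we need.

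**Lemma 4.2** *If a real polynomial $f$ classifies all four points $(\pm e^{-s},\pm e^{-t})$ correctly with respect to $Q$, then $(s,t)\in\mathcal A_f$.*

**Proof** Suppose $f$ has no zero on the torus. Then the winding number $k$ of $u\mapsto f(u,v)$ around $|u|=e^{-s}$ is the same for all $v$ with $|v|=e^{-t}$. When $v$ is real, conjugation symmetry shows that the argument increases by $k\pi$ along the upper semicircle. Thus $f(e^{-s},v)f(-e^{-s},v)$ has sign $(-1)^k$ for both $v=\pm e^{-t}$. The product of the four values is therefore positive. But correct classification makes exactly three of them negative. ∎

**Lemma 4.3** *A real polynomial whose Newton polygon has area at most $S$ misclassifies, with respect to $Q$, an area of at least $\exp(-\pi\sqrt{2S})$ in $[-1,1]^2$.*

**Proof** The claim is clear for $f=0$. Otherwise put $\lambda=\pi\sqrt{2S}$. By Lemma 4.2, the misclassified area is at least the integral of $e^{-s-t}$ over $[0,\infty)^2\setminus\mathcal A_f$. By Theorem 4.1, the set removed has area at most $\lambda^2/2$. Among such sets, removing the triangle $s+t\le\lambda$ leaves the smallest integral, namely $(1+\lambda)e^{-\lambda}$. ∎

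### 4.2 Many Corners

The next region has $pq$ corners.

**Lemma 4.4** *Let $p,q\ge1$ be integers, let $|a|,|b|\le1/2$, and put*

$$D=\{(\xi,\eta)\in[-1,1]^2:\ T_p(\xi)\ge a,\ T_q(\eta)\ge b\}.$$

*Then*

$$E_d(D)\ge\frac1{4p^2q^2}\exp\Big(-\frac{\pi d}{\sqrt{pq}}\Big).$$

*If $p>d$, the exponential factor may be omitted.*

**Proof** For $u=\cos\theta\in(-1,1)$, the solutions of $T_p(\xi)=u$ are $\xi=\cos((\theta+2\pi j)/p)$, $0\le j<p$. The sum of $T_i(\xi)$ over these solutions is $pT_{i/p}(u)$ if $p$ divides $i$, and 0 otherwise. So for $f\in\mathcal P_d^2$,

$$f^*(u,v):=\sum_{T_p(\xi)=u,\ T_q(\eta)=v}f(\xi,\eta)$$

is a polynomial whose monomials $u^iv^j$ satisfy $pi+qj\le d$. The same is true of $f^*(a+u/2,\,b+v/2)$. The Newton polygon of the latter has area at most $d^2/(2pq)$, and area zero if $p>d$. By Lemma 4.3, $f^*$ misclassifies an area of at least $\frac14\exp(-\pi d/\sqrt{pq})$ in $[-1,1]^2$, with respect to $\{u\ge a,\ v\ge b\}$. If $p>d$, this area is at least $\frac14$.

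If $f$ classifies all preimages of $(u,v)$ correctly, then $f^*$ classifies $(u,v)$ correctly. So the set misclassified by $f^*$ lies in the image under $(T_p,T_q)$ of the set misclassified by $f$. The Jacobian of this map is at most $p^2q^2$ in modulus. ∎

### 4.3 The Degree of Approximation

**Theorem 4.5** *Let $m\ge2$, $\sigma_1\ge\dots\ge\sigma_m\ge0$ and $K\ge2^n$. Assume that $n\ge3$, or that $n=2$ and $\sigma_2=0$. With $\beta$ as in (1.1), there are $c,C>0$ such that, for all large $d$,*

$$\exp(-Cd^{1/\beta})\ \le\sup_{D\in\mathcal D(\sigma_1,\dots,\sigma_m;K)}E_d(D)\ \le\ \exp(-cd^{1/\beta}).$$

*If $n\ge4$, or if $n=3$ and $\sigma_2=0$, the lower bound is attained by regions with two faces meeting at a right angle.*

**Proof** The upper bound is Corollary 3.2. For the lower bound, put

$$L=(d+1)^{1/\beta},\qquad \epsilon=e^{-L},\qquad p=\lceil L^{\sigma_1}\rceil,\qquad q=\lceil L^{\sigma_2}\rceil.$$

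For $i\ne j$, the function $x_i+\epsilon T_p(x_j)$ has type $(\sigma_1,K)$. Condition 1 of Definition 2.1 is immediate. For accuracy $e^{-L'}$ in condition 2, use $x_i$ when $L'\le L$, and the function itself when $L'>L$. Likewise $x_i+\epsilon T_q(x_j)$ has type $(\sigma_2,K)$.

If $\beta=\sigma_1$ then $p>d$. Otherwise $\sqrt{pq}\ge L^{\beta-1}$, so $d/\sqrt{pq}\le L$. In both cases the bound supplied by Lemma 4.4 is at least $e^{-CL}$.

For $n\ge3$, take

$$D=\{x_1+\epsilon T_p(x_2)\ge0,\ \ x_1+\epsilon T_q(x_3)\ge0\}.$$

Fix $x_1=-\epsilon a$ with $|a|\le1/2$, and fix $x_4,\dots,x_n$. The resulting section is the region of Lemma 4.4 with $b=a$. Integrating over these sections gives $E_d(D)\ge\epsilon e^{-CL}$, as required.

For $n\ge4$, the region

$$\{x_1+\epsilon T_p(x_3)\ge0,\ \ x_2+\epsilon T_q(x_4)\ge0\}\tag{4.1}$$

has orthogonal faces. Lemma 4.4 applies to its sections in the variables $(x_3,x_4)$ whenever $|x_1|,|x_2|\le\epsilon/2$. This gives the bound $\epsilon^2e^{-CL}$.

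If $\sigma_2=0$, so that $q=1$, and $n\ge3$, we may instead take

$$\{x_1+\epsilon T_p(x_3)\ge0,\ \ x_2\ge0\}.\tag{4.2}$$

Its sections in the variables $(x_3,x_2)$ with $|x_1|\le\epsilon/2$ give the bound $\epsilon e^{-CL}$.

Finally let $n=2$ and $\sigma_2=0$, and take $D=\{x_1\ge0,\ x_1+\epsilon T_p(x_2)\ge0\}$. Sum $f(x_1,x_2)$ over the solutions of $T_p(x_2)=y$, and substitute $x_1=\epsilon u/4$, $y=(v-u)/4$. The region becomes $Q$, and the monomials $u^iv^j$ that occur satisfy $i+pj\le d$. As in Lemma 4.4, we obtain

$$E_d(D)\ge\frac{\epsilon}{16p^2}\exp(-\pi d/\sqrt p),$$

with no exponential factor if $p>d$. This is again at least $e^{-CL}$. ∎

For comparison, a single face of order $\sigma_1>0$ has worst-case error $\exp(-\Theta(d^{1/\sigma_1}))$ when $n\ge2$. The upper bound follows from Definition 2.1. For the lower bound, use $x_1+\epsilon T_p(x_2)\ge0$ with $p=d+1$ and $\epsilon=\exp(-p^{1/\sigma_1})$. The sum of $f$ over $T_p(x_2)=y$ is then independent of $y$, so the error is at least $\epsilon/(2p^2)$.

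Thus, for $n\ge3$, an edge lowers the worst-case exponent exactly when $\sigma_1<\sigma_2+2$.

## 5 Individual Decision Regions

The regions used above depend on $d$. We now fix the region. Throughout this section $n\ge3$, we write $z=(x_3,\dots,x_n)$, and $F,G:[-1,1]^{n-2}\to[-\frac12,\frac12]$ are continuous. We consider the *wedge*

$$W(F,G)=\{x\in X:\ x_1\ge F(z),\ x_2\ge G(z)\}.$$

Its *edge* is parametrized by $\gamma(z)=(F(z),G(z),z)$.

### 5.1 Wedges with the Worst Exponent

**Theorem 5.1** *Let $\omega(d)\to\infty$. There is an entire function $F$ of one variable, mapping $[-1,1]$ into $[-\frac12,\frac12]$, such that each of the following holds for infinitely many $d$:*

$$E_d\big(W(F(x_3),0)\big)\ge\exp(-\omega(d)\,d^{2/3}),$$

$$E_d\big(W(F(x_3),F(x_4))\big)\ge\exp(-\omega(d)\,d^{1/2})\qquad(n\ge4).$$

By Corollary 3.2, neither exponent can be lowered.

**Proof** Let $p_0=1$, and let $p_1<p_2<\cdots$ be perfect squares with $p_1\ge4$. Put

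$$\epsilon_j=e^{-jp_j},\qquad C_j=2j+\pi p_{j-1}+6,\qquad F_j=-\sum_{i=1}^j\epsilon_iT_{p_i}.$$

Choose the $p_j$ successively, so large that

$$\omega(p_j^2),\ \omega(p_j^{3/2})\ge C_j+1,\qquad 2^{n+1}\epsilon_{j+1}\le\tfrac12e^{-C_jp_j}.$$

The limit $F$ of the $F_j$ is entire, because $T_p$ grows at most exponentially in $p$ on each compact set. On $[-1,1]$ we have $|F_j|,|F|\le1/4$ and $|F-F_j|\le2\epsilon_{j+1}$.

Subtract $F_{j-1}(x_3)$ from $x_1$, and $F_{j-1}(x_4)$ from $x_2$. This change of variables preserves volume and multiplies degrees by at most $p_{j-1}$. It turns $W(F_j(x_3),F_j(x_4))$ into (4.1), with $p=q=p_j$ and $\epsilon=\epsilon_j$. The sections used for (4.1) correspond to subsets of $X$. So for $d=p_j^2$ the error is at least

$$\tfrac14\epsilon_j^2p_j^{-4}\exp(-\pi p_{j-1}d/p_j)\ge e^{-C_jp_j}.$$

In the same way $W(F_j(x_3),0)$ becomes (4.2). For $d=p_j^{3/2}$ its error is at least

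$$\tfrac14\epsilon_jp_j^{-2}\exp(-\pi p_{j-1}d/\sqrt{p_j})\ge e^{-C_jp_j}.$$

Replacing $F_j$ by $F$ changes either wedge by a volume of at most $2^{n+1}\epsilon_{j+1}$. An error of at least $e^{-(C_j+1)p_j}$ remains. ∎

### 5.2 An Inverse Theorem

The edges in Theorem 5.1 are extremely close to algebraic ones. We next show that being far from algebraic is also an obstruction. In the rest of this section, constants depend only on $n$.

For a nonzero real polynomial $g$ and $\delta>0$, put

$$U_\delta(g)=\{x\in X:\ |g(x)|\le\delta^{|\alpha|}|\partial^\alpha g(x)|\text{ for some }\alpha\ne0\}.$$

**Lemma 5.2** *Let $0\ne g\in\mathcal P_k^n$, $k\ge1$. Then $\operatorname{vol}U_\delta(g)\le Ck^{n+2}\delta$. If $x\in X\setminus U_\delta(g)$, $w\in\mathbb C^n$ and $\|w\|\le\delta/(10n)$, then*

$$\tfrac12|g(x)|\le|g(x+w)|\le2|g(x)|,\qquad x+w\notin U_{\delta/10}(g).$$

**Proof** Let $h$ be $g$ or one of its nonzero partial derivatives of any order. There are at most $(k+1)^n$ of these. On almost every line in direction $i$, the inequality $|h|\le\delta|\partial_ih|$ holds only within distance $k\delta$ of a complex root. So it holds on a set of length at most $2k^2\delta$. Outside the union of these sets, over all $h$ and $i$, induction on $|\alpha|$ gives $\delta^{|\alpha|}|\partial^\alpha g|<|g|$ for all $\alpha\neq0$. This proves the volume bound.

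For $x\notin U_\delta(g)$, Taylor's formula gives

$$|g(x+w)-g(x)|\le(e^{1/10}-1)|g(x)|,\qquad|\partial^\alpha g(x+w)|\le e^{1/10}\delta^{-|\alpha|}|g(x)|.$$

The other claims follow. ∎

We also use the Ohsawa–Takegoshi extension theorem, in the form proved in [11], applied to a single point.

**Theorem 5.3 (Ohsawa)** *Let $\varphi$ be plurisubharmonic on $\mathbb C^n$, with $\varphi(w_0)>-\infty$. There is an entire function $g$ with $g(w_0)=1$ and*

$$\int_{\mathbb C^n}|g(w)|^2e^{-\varphi(w)}(1+\|w-w_0\|^2)^{-n-1}\le Ce^{-\varphi(w_0)}.$$

Bombieri [3] and Waldschmidt [14] used $L^2$ estimates to pass from a polynomial vanishing to high order on a set to one of much lower degree vanishing there. We use an approximate form of their idea. The amoeba supplies the high order of vanishing.

**Theorem 5.4** *There is $C=C(n)$ with the following property. Let $d\ge2$, $L\ge C\log d$ and $E_d(W(F,G))<e^{-L}$. Then there is a nonzero real polynomial $g$, of degree at most $Cd/L$, whose complex zero set passes within $e^{-L/C}$ of $\gamma(z)$ for all $z$ outside a set of measure $e^{-L/C}$.*

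**Proof** Choose $f\in\mathcal P^n_d$ with error less than $e^{-L}$. Lemma 4.3, applied to the sections $z=\text{const}$, shows that $L\le\pi d+1$. Put $a=L/16$ and $\rho=e^{-2a}$. By the hypothesis on $L$, we may assume that $a$ is large and that $\rho$ is smaller than any fixed power of $1/d$. Define

$$f_z(u,v)=f(F(z)+u,\,G(z)+v,\,z),\qquad M_z(r)=\max_{u,v\in\mathbb C,\ |u|,|v|\le r}|f_z(u,v)|.$$

*Step 1: $f$ decays rapidly towards the edge.* For $z$ outside a set of measure $e^{-8a}$, the misclassified area in the section at $z$ is at most $e^{-8a}$. Fix such a $z$, and write $R=R_{f_z}$. On the square $[3a,4a]^2$ we have $e^{-s-t}\ge e^{-8a}$. So by Lemma 4.2, the amoeba of $f_z$ covers this square except for an area of at most 1.

By Theorem 4.1, the subgradients of $R$ on the square cover an area of at least $(a^2-1)/\pi^2>a^2/32$. Hence some point of the square has a subgradient $-(\nu_1,\nu_2)$ with $\nu_i\ge0$ and $\nu_1+\nu_2>a/4$. Convexity and monotonicity give

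$$\log M_z(\rho)\ge R(2a,2a)\ge R(4a,4a)+a^2/4.$$

On the bidisc of radius $\rho^2$, the function $\log M_z(\rho)-\log|f_z|$ is nonnegative and superharmonic in each variable. Its mean over the boundary torus is at least $a^2/4$. On the bidisc of half the radius, the Poisson kernel is at least $1/9$. Therefore

$$M_z(\rho^2/2)\le e^{-a^2/36}M_z(\rho).$$

*Step 2: $f$ is small on a complex ball.* Put $\delta=\rho^5$. By Lemma 5.2, the section of $U_\delta(f)$ at $z$ has area less than $\rho^4$, except for a set of $z$ of measure $Cd^{n+2}\rho$. For each remaining $z$, choose a real point

$$P_z=\gamma(z)+(u,v,0)\notin U_\delta(f),\qquad |u|,|v|\le\rho^2/2.$$

On the complex ball of radius $\delta/(10n)$ about $P_z$, Lemma 5.2 and Step 1 give

$$|f|\le2e^{-a^2/36}M_z(\rho).\tag{5.1}$$

*Step 3: lowering the degree.* Put $\kappa=72(5n+2)/a\le1$. Let $\mathcal H$ be the Hilbert space of entire functions with

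$$\|g\|^2_{\mathcal H}=\int_{\mathbb C^n}|g|^2|f|^{-2\kappa}(1+\|w\|^2)^{-n-1}<\infty.$$

Since $f$ has degree at most $d$, the elements of $\mathcal H$ are polynomials of degree at most $k:=\kappa d+1\le Cd/L$. In particular $J:=\dim\mathcal H\le Cd^n$. The weight is invariant under conjugation, so $\mathcal H$ has an orthonormal basis $g_1,\dots,g_J$ of real polynomials.

Note that $e^{-\kappa a^2/36}=\rho^{5n+2}$. By (5.1) and the mean value inequality, every $g\in\mathcal H$ satisfies

$$|g(P_z)|\le C\delta^{-n}\rho^{5n+2}M_z(\rho)^\kappa\|g\|_{\mathcal H}=C\rho^2M_z(\rho)^\kappa\|g\|_{\mathcal H}.\tag{5.2}$$

Let $B_z=\{\gamma(z)+(u,v,0):u,v\in\mathbb C,\ |u|,|v|\le\rho\}$. Apply Theorem 5.3, with $\varphi=2\kappa\log|f|$, at a point $w_0\in B_z$ where $|f|=M_z(\rho)$. It gives

$$\sum_i|g_i(w_0)|^2\ge cM_z(\rho)^{2\kappa}.$$

Now take $g=\sum\xi_ig_i$, with independent real standard Gaussian coefficients. The real or the imaginary part of $g(w_0)$ has variance at least $cM_z(\rho)^{2\kappa}$. So for each retained $z$, the inequality

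$$\max_{B_z}|g|\ge\rho M_z(\rho)^\kappa\tag{5.3}$$

fails with probability at most $C\rho$. Also $\|g\|_{\mathcal H}^2$ has mean $J$. By Fubini's theorem and Markov's inequality, we can fix a real $g$ with $\|g\|^2_{\mathcal H}\le3J$ for which (5.3) fails only on a set of retained $z$ of measure $C\rho$.

*Step 4: locating a zero.* For the remaining $z$, (5.2) and (5.3) give a point $P'_z\in B_z$ with $g(P_z')\ne0$ and

$$|g(P_z)|\le C\sqrt J\,\rho\,|g(P_z')|\le\tfrac13|g(P'_z)|.$$

Here $\|P_z-P_z'\|\le4\rho$. Factor $g$ on the complex line through these two points. If it had no root within $4k\rho$ of $P_z$, we would have $|g(P'_z)|\le(1+1/k)^k|g(P_z)|$, a contradiction.

So $g$ has a zero within $5k\rho$ of $\gamma(z)$. The discarded $z$ have total measure at most $Cd^{n+2}\rho$. Since $\rho=e^{-L/8}$, the theorem follows. ∎

**Corollary 5.5** *If $E_d(W(F,G))\le e^{-\lambda d}$ for some $\lambda>0$ and infinitely many $d$, then the edge lies in a real algebraic hypersurface.*

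**Proof** Apply Theorem 5.4 with $L=\lambda d/2$. The resulting polynomials $g_d$ have bounded degree. Normalize their coefficient vectors to have length 1, and pass to a limit $g\ne0$. Their gradients are locally uniformly bounded, so $g_d\circ\gamma\to0$ in measure. Hence $g\circ\gamma=0$. ∎

For example, take $F=e^{x_3}/6$ and $G=e^{\sqrt2x_3}/9$. Each face alone can be approximated faster than geometrically. But $F,G,x_3,\dots,x_n$ are algebraically independent, so the wedge has no geometric rate, even along a subsequence of degrees.

### 5.3 Typical Analytic Wedges

For $\alpha\in\mathbb N_0^{n-2}$, let $T_\alpha(z)$ be the corresponding product of Chebyshev polynomials. Let $F$ and $G$ be independent copies of

$$2^{-n}\sum_\alpha\xi_\alpha e^{-|\alpha|}T_\alpha(z),\tag{5.4}$$

where the $\xi_\alpha$ are independent and uniform on $[-1,1]$. These functions are analytic near the cube. On the cube they are bounded by $1/4$ and are Lipschitz with constant $C$.

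**Lemma 5.6** *There is $c>0$ such that the following holds almost surely, for all large integers $\Lambda$. No nonzero real polynomial of degree at most $c\Lambda^{(n-2)/n}$ has a complex zero within $e^{-\Lambda}$ of every point of the edge.*

**Proof** Put $\epsilon=e^{-\Lambda}$, $k=\lfloor c\Lambda^{(n-2)/n}\rfloor$ and $\delta=10n(n+1)\epsilon$. Divide $X$ into at most $C\epsilon^{-n}$ closed cubes of side at most $\epsilon$. For $0\ne g\in\mathcal P_k^n$, let $S(g)$ be the union of the cubes whose centres lie in $U_\delta(g)$.

By Lemma 5.2, $S(g)$ contains every point of $X$ within $\epsilon$ of a complex zero of $g$. The same lemma gives $S(g)\subset U_{10\delta}(g)$, so $\operatorname{vol}S(g)\le Ck^{n+2}\epsilon$.

The set $S(g)$ is determined by the signs of the linear forms $g\mapsto g(x)\pm\delta^{|\alpha|}\partial^\alpha g(x)$, where $x$ is a centre and $1\le|\alpha|\le k$. Any $H$ linear forms on a space of dimension $J$ have at most $(2H+1)^J$ sign vectors. So the number of possible sets $S(g)$ is at most

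$$\exp\big(C\Lambda(k+1)^n\big).\tag{5.5}$$

Fix one such set $S$. We bound the probability that it contains the edge. Put $r=\lfloor\eta\Lambda\rfloor$ and $N=r^{n-2}$, where $\eta>0$ will be chosen small. The $z$ for which the section of $S$ has area greater than $\sqrt\epsilon$ form a set of measure at most $Ck^{n+2}\sqrt\epsilon$. For large $\Lambda$ this is less than $1/N$. Hence some translate of the grid $\{0,\frac1r,\dots,\frac{r-1}r\}^{n-2}$, by a vector in $[-1,-1+\frac1r]^{n-2}$, avoids that set.

Condition on all coefficients in (5.4) except the $N$ with $\alpha\in\{0,\dots,r-1\}^{n-2}$. The values of $F$ on the grid are an affine function of these $N$ coefficients. Its matrix is $2^{-n}$ times a tensor product of matrices $(e^{-i}T_i(t_j))_{0\le i,j<r}$, with nodes $t_j$ spaced $1/r$ apart. By Vandermonde's formula, each factor has determinant of modulus at least

$$e^{-r^2}\prod_{j<r}\frac{j!}{r^j}\ge e^{-2r^2}.$$

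So the $2N$ values of $F$ and $G$ on the grid have joint density at most $e^{CrN}$. The probability that $S$ contains the edge is therefore at most

$$e^{CrN}\epsilon^{N/2}\le e^{-\Lambda N/4},$$

once $\eta$ is small.

If $c$ is small enough, then (5.5) is at most $e^{\Lambda N/8}$ for large $\Lambda$. The probability that some $S(g)$ contains the edge is then at most $e^{-\Lambda N/8}$. This is summable in $\Lambda$, and the Borel–Cantelli lemma applies. ∎

**Theorem 5.7** *Let $n\ge3$, and let $F,G$ be independent copies of (5.4). There is $C=C(n)$ such that, almost surely, for all large $d$,*

$$E_d(W(F,G))\ge\exp\big(-Cd^{\,n/(2n-2)}\big).$$

**Proof** Suppose that $E_d(W(F,G))<e^{-L}$, where $L=Ad^{n/(2n-2)}$ and $d$ is large. Take $g$ from Theorem 5.4. Every $z$ is within $e^{-cL}$ of a point outside the exceptional set, and $\gamma$ is Lipschitz. So $g$ has a complex zero within $e^{-\Lambda}$ of every point of the edge, for an integer $\Lambda\ge cL$. By Lemma 5.6,

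$$Cd/L\ge\deg g\ge cL^{(n-2)/n}.$$

This is impossible if $A=A(n)$ is large enough. ∎

The exponent in Theorem 5.7 is $3/4$ for $n=3$ and $2/3$ for $n=4$. As $n$ grows it tends to the exponent $1/2$ of Corollary 3.2.

## 6 Concluding Remarks

For $n\ge3$, Theorem 4.5 gives a scale of conditions of the kind sought in [2], each with a matching lower bound. Piecewise analytic regions can be approximated much faster than $d^{-r}$. However, no bound better than $\exp(-c\sqrt d)$ holds uniformly over the classes with two analytic faces. For $n\ge4$, the exponent $1/2$ cannot be improved even if the constants may depend on the region.

Three cases are not settled here.

1. For $n=3$, the worst-case example with two analytic faces has nearly tangent faces. For a fixed region with analytic faces, we know only that the worst exponent lies between $1/2$ and $2/3$.
2. For $n=2$, Theorem 4.5 requires all faces but one to be algebraic.
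3. We do not know whether the exponent in Theorem 5.7 is exact.

Our lower bounds use the algebraic structure of polynomials throughout. They do not apply to the neural network decision regions of [2].
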